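# Cost of Not Splitting in Shortest-Path Routing: Stable Equilibria and Pinned Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a network of $L$ links, the best single-path routing loses an amount of utility, relative to multipath routing, that does not grow with the number of users. Yet shortest-path routing on congestion prices has no equilibrium unless this loss is zero. This paper shows that a modified form of shortest-path routing is always stable and has a loss of the optimal order. We assume source routing, congestion control that settles between route changes, and increasing, strictly concave, smooth utilities with $U'(\infty)=0$ and $-x^2U''(x)\le\theta$ (for proportional fairness, $\theta=1$). Links add noise to their prices. Users move, one at a time, to a shortest path under the mean prices whenever a local test favors the move. On every network this process stops, and every equilibrium is within $2\theta L$ of the optimal multipath utility. We then let users arrive as Poisson processes and stay for exponential times with a common mean. If each user is pinned to the path that is shortest on its arrival, the expected steady-state loss is at most $\theta L$ at any load. Finally, for a common utility $U$ and any holding-time distribution with finite mean, the worst-case loss of the best pinning policy equals $L\sup_x(-x^2U''(x))$ up to a universal factor when $L\ge2$.**

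## I. Introduction

A connection in the Internet normally follows one path, and congestion control sets its rate on that path. Wang, Tan, Xu and Tang [20] asked how much aggregate utility is given up by not splitting a connection over several paths. For $N$ users and $L$ links, they bounded this "cost of not splitting" by $\min(N,L)$ times the largest loss of one user, in the manner of Aubin and Ekeland [3]. For logarithmic utilities, Bi and Tang [5] improved the bound to $m\log(1+L/m)$, where $m=\min(N,L)$. The routings that attain such bounds are built by solving a convex relaxation and reducing its solution to a sparse one [9], [16], [20].

A network does not choose its routes in this way. It runs shortest-path routing on link costs, and its users come and go. Wang, Li, Low and Doyle [19] showed that when the link costs are congestion prices, TCP/IP has an equilibrium only if the cost of not splitting is zero, and that even then the equilibrium can be unstable. A static term in the link cost can restore stability, but it reduces utility; see also [11]. It is therefore unclear whether the small loss found in [20] is available to shortest-path routing at all.

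We show that it is. We assume that sources choose their paths, that congestion control settles between route changes, and that the utilities are $\theta$-regular, which mainly means $-x^2U''(x)\le\theta$. We add noise to the standard price update and route on the mean prices. There are three main results.

1. *Stability costs $O(\theta L)$.* Users review their paths one at a time. A user moves to a shortest path if the surplus offered there exceeds the surplus it currently measures. On every network, from every initial routing and in every order of review, the moves stop. Every equilibrium is within $2\theta L$ of the multipath optimum (Theorem 1). In the worst case, even the best single-path routing loses $\Omega(\theta L)$.
2. *Rerouting is not needed.* Suppose that arrivals are Poisson and holding times are exponential with a common mean. Pinning each user to the path that is shortest on its arrival loses at most $\theta L$ in steady-state expectation. The benchmark is a multipath allocation that is re-optimized at every instant, and the rule uses no traffic statistics. Holding times with bounded hazard rates are covered, with loss $2\theta L$, if users also review their paths at a suitable constant rate (Theorem 3).
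3. *Curvature determines the cost of pinning.* For Poisson arrivals, a common twice continuously differentiable utility, and any holding-time distribution with finite mean, the worst-case loss of the best pinning policy lies between $\lfloor L/2\rfloor\theta/80$ and $L\theta$, where $\theta=\sup_x(-x^2U''(x))$ (Theorem 4).

The first result does not contradict [19], because our test lets a user stay on a path that is not shortest. The margins that the test allows are large enough to rule out all oscillation, yet they total at most $2\theta L$ however many users there are.

The closest earlier result on equilibria is that of Chen and Baras [6]. For a special class of networks, they prove that selfish single-path updates converge and that the loss stays bounded as the number of users grows. Section VI shows that selfish equilibria can lose $\Omega(N)$ on a general network. Path reselection [13] and least-load routing of arrivals [2] have been shown to be optimal in many-user limits, which do not resolve a loss of constant size. Markov approximation [7] also uses a Gibbs distribution, but over routings, so that routes never settle and the error bound grows with $N$.

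The proofs borrow several ideas. Averaging under a Gibbs distribution with an exp-concave loss comes from universal portfolios [8] and online convex optimization [10]. Learning dual prices online is standard in stochastic allocation [1]. Raising the temperature to make room for the Cauchy–Schwarz inequality is a device from Bayesian asymptotics [17]. In one special case our potential reduces to the normalizing constant of a closed queueing network, whose relation to proportional fairness is studied in [18].

Section II gives the model, and Section III proves the basic inequalities. Section IV treats a fixed set of users, and Section V treats arrivals and departures. Section VI contains examples, and Section VII concludes.

## II. Model and Notations

There are $L$ links with capacities $c=(c_l)>0$. User $i$ has a utility $U^i$ and a finite set $P^i$ of paths. We identify a path with its nonzero incidence vector $a\in\{0,1\}^L$. For $N$ users, the multipath problem is

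$$opt_M=\max_{x\ge0}\Big\{\sum_iU^i\Big(\sum_{a\in P^i}x^i_a\Big)\ :\ \sum_i\sum_{a\in P^i}x^i_a\,a\le c\Big\}.\tag{1}$$

A *routing* $\sigma$ is a finite set of users together with one path $a^i\in P^i$ for each. Let $V(\sigma)$ be the value of (1) when each user is confined to its path. The single-path optimum is $opt_S=\max_\sigma V(\sigma)$. Logarithms are natural.

**Definition 1.** *A utility $U$ is **$\theta$-regular** if it is strictly increasing and strictly concave on $(0,\infty)$, $U'$ is locally Lipschitz, $U'(\infty)=0$, and $-x^2U''(x)\le\theta$ almost everywhere. We set $U(0)=U(0+)$.*

For $0<w\le\theta$ and $\beta>0$, the utilities $w\log x$, $w\log(1+x)$ and $w\arctan(\beta x)$ are $\theta$-regular. The first and last model TCP Vegas and TCP Reno [14]. Feasible rates never exceed $M=\|c\|_1$, so a utility may be continued logarithmically beyond $M$. This covers $x^\alpha$ for $0<\alpha<1$, with $\theta=\alpha M^\alpha$. Utilities such as $-1/x$ are not covered.

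For a path price $q>0$, let

$$g(q)=\max_{x\ge0}\,\big(U(x)-qx\big),$$

and let $\xi(q)$ be the maximizer. The function $\xi$ is continuous and nonincreasing, and $g'=-\xi$. Integrating the curvature bound gives $xU'(x)\le\theta$. Hence

$$q\,\xi(q)\le\theta,\qquad |g(q)-g(q')|\le\theta\,|\log(q/q')|.\tag{2}$$

For link prices $p>0$, define

$$h^i(p)=g^i\Big(\min_{a\in P^i}a\cdot p\Big),\qquad F_\sigma(p)=c\cdot p+\sum_ig^i(a^i\cdot p).$$

Convex duality gives

$$opt_M=\inf_{p>0}\Big(c\cdot p+\sum_ih^i(p)\Big),\qquad V(\sigma)=\inf_{p>0}F_\sigma(p).\tag{3}$$

In dual congestion control [15], user $i$ sees the price $q^i=a^i\cdot p$ and sends at rate $\xi^i(q^i)$. Link $l$ carries $y_l=\sum_ia^i_l\,\xi^i(q^i)$ and adjusts its price in proportion to $y_l-c_l$. We add an independent Brownian noise at each link:

$$dp_l=(y_l-c_l)\,dt+\sqrt{2T}\,dB_l,$$

with reflection at zero. We call $T>0$ the *temperature*. The drift is $-\nabla F_\sigma$, so this is a Langevin diffusion with stationary density

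$$\pi_\sigma(p)\ \propto\ e^{-F_\sigma(p)/T},\qquad p\in(0,\infty)^L.\tag{4}$$

As in [19], congestion control is assumed to settle between route changes. Formally, (4) is our model of congestion control, and no other property of the diffusion is used. By (2), the density is at most a polynomial times $e^{-c\cdot p/T}$, so all moments of $p$ are finite.

Write $\langle\cdot\rangle$ for the average under $\pi_\sigma$. Table I defines the averaged quantities. Link $l$ can measure $\bar p_l$, and user $i$ can measure $\bar x^i$ and $b^i$.

TABLE I. QUANTITIES ATTACHED TO A ROUTING $\sigma$

| Notation | Meaning |
|---|---|
| $\bar p=\langle p\rangle$ | Mean link prices |
| $\bar x^i=\langle\xi^i(q^i)\rangle$ | Mean rate of user $i$ |
| $b^i=\langle q^i\xi^i(q^i)\rangle$ | Mean payment of user $i$ |
| $s^i=U^i(\bar x^i)-b^i$ | Current surplus of user $i$ |
| $\gamma^i=h^i(\bar p)-s^i$ | Gain offered by a shortest path |
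| $W(\sigma)=\sum_iU^i(\bar x^i)$ | Achieved aggregate utility |

## III. Properties of the Mean Prices

Throughout this section, all utilities are $\theta$-regular. We first show that the mean rates are feasible, and that the value of the capacity exceeds the total payment by exactly $T$ per link.

**Lemma 1.** *For every routing, $\bar x^i>0$ and $\sum_i\bar x^ia^i\le c$, so that $W(\sigma)\le V(\sigma)$. Moreover,*

$$\sum_is^i=W(\sigma)-c\cdot\bar p+TL.\tag{5}$$

*Proof:* We have $\bar x^i>0$ because $\pi_\sigma$ has full support and $\xi^i(q)>0$ for small $q$.

Fix all prices except $p_l=t$, and let $f(t)=e^{-F_\sigma(p)/T}$. Then $Tf'=(y_l-c_l)f$. The function $f(t)e^{c_lt/T}$ is nondecreasing, so $f(0+)$ is finite. Both $f$ and $tf$ are integrable and vanish at infinity. Integrating $f'$ and $(tf)'$ over $(0,\infty)$ gives

$$\int y_lf=c_l\int f-Tf(0+),\qquad \int t\,y_lf=c_l\int tf-T\int f.$$

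Integrating over the other prices, we obtain $\langle y_l\rangle\le c_l$ and $\langle p_ly_l\rangle=c_l\bar p_l-T$. The first relation is feasibility. Summing the second over $l$ gives $\sum_ib^i=c\cdot\bar p-TL$, which is (5). ■

Evaluating (3) at $\bar p$ and using (5), we find that every routing satisfies

$$opt_M-W(\sigma)\ \le\ TL+\sum_i\gamma^i.\tag{6}$$

Thus, if the loss exceeds $TL$, some user has a positive gain. The difficulty is that a move changes the prices. It can change them by a constant factor even when $N$ is large, so a first-order estimate of its effect is not enough. The next two lemmas give an estimate with no error term.

**Lemma 2.** *Let $q$ be a positive random variable with finite mean. Then*

$$\theta\log\big\langle e^{-g(q)/\theta}\big\rangle\le-g(\langle q\rangle).\tag{7}$$

*If also $\bar x=\langle\xi(q)\rangle\in(0,\infty)$, then*

$$\theta\log\big\langle e^{g(q)/\theta}\big\rangle\le U(\bar x)-\langle q\,\xi(q)\rangle.\tag{8}$$

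*Proof:* We claim that $z=e^{-g/\theta}$ is concave. We have $\theta z'=\xi z$. Where $x=\xi(q)>0$, we have $q=U'(x)$, and so

$$\log\big(\theta z'(q)\big)=\log x-\frac{U(x)-xU'(x)}{\theta}.$$

The right side is locally Lipschitz in $x$, with derivative $1/x+xU''(x)/\theta\ge0$ almost everywhere. Since $\xi$ is nonincreasing, $z'$ is nonincreasing on the interval where $\xi>0$. Beyond that interval $z'=0$. This proves the claim, and (7) follows from Jensen's inequality.

For (8), let $q_0=U'(\bar x)$. The tangent to $z$ at $q$ lies above $z$ at $q_0$, which means

$$\frac{z(q_0)}{z(q)}\le1+\frac{\xi(q)(q_0-q)}{\theta}.$$

Take averages and use $\log(1+u)\le u$. This gives

$$\theta\log\big\langle e^{g(q)/\theta}\big\rangle-g(q_0)\le q_0\bar x-\langle q\,\xi(q)\rangle.$$

Finally, $g(q_0)+q_0\bar x=U(\bar x)$. ■

Define the potential

$$\Psi(\sigma)=-T\log\int_{(0,\infty)^L}e^{-F_\sigma(p)/T}\prod_l\frac{c_l\,dp_l}{T}.$$

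It is used only in the analysis.

**Lemma 3.** *Let $\sigma'$ be obtained from $\sigma$ by deleting a set $I$ of users and inserting a set $J$ of users, with user $j$ on path $\tilde a^j$. If $(|I|+|J|)\,\theta\le T$, then*

$$\Psi(\sigma')-\Psi(\sigma)\ \ge\ \sum_{j\in J}g^j(\tilde a^j\cdot\bar p)-\sum_{i\in I}s^i,$$

*where $\bar p$ and $s^i$ are evaluated at $\sigma$.*

*Proof:* By the definitions,

$$e^{-(\Psi(\sigma')-\Psi(\sigma))/T}=\Big\langle\prod_{i\in I}\big(e^{g^i(q^i)/\theta}\big)^{\theta/T}\prod_{j\in J}\big(e^{-g^j(\tilde a^j\cdot p)/\theta}\big)^{\theta/T}\Big\rangle.$$

The outer exponents sum to at most one. By Hölder's inequality, the right side is at most

$$\prod_{i\in I}\big\langle e^{g^i(q^i)/\theta}\big\rangle^{\theta/T}\prod_{j\in J}\big\langle e^{-g^j(\tilde a^j\cdot p)/\theta}\big\rangle^{\theta/T}.$$

By (8), the factor for $i$ is at most $e^{s^i/T}$. By (7), the factor for $j$ is at most $e^{-g^j(\tilde a^j\cdot\bar p)/T}$. ■

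We also need a comparison between $\Psi$ and $V$, which is proved in Appendix A.

**Lemma 4.** *If $T\ge\theta$ and $\sigma$ has $N$ users, then*

$$V(\sigma)-\eta_N\le\Psi(\sigma)\le V(\sigma),\qquad \eta_N=TL\big(1+\log(1+N/L)\big).$$

## IV. General Bound on the Loss at Equilibrium

### A. Convergence and loss

In this section the set of users is fixed and arbitrary.

> **Algorithm 1** Review of the path of user $i$
>
> 1. Find a shortest path in $P^i$ under the link costs $\bar p$, and let $q$ be its cost.
> 2. If $g^i(q)>s^i$, that is, if $\gamma^i>0$, move to this path. Otherwise stay.

For $U^i=w^i\log x$, the test is simply $w^i/q>\bar x^i$. The user moves if the rate suggested by the shortest path exceeds its present mean rate.

We call a routing an *equilibrium* if $\gamma^i\le0$ for all $i$.

**Theorem 1.** *Let the utilities be $\theta$-regular, let $T\ge2\theta$, and let users review one at a time. On every network, from every initial routing and in every order of review, only finitely many moves occur. If every user keeps reviewing, an equilibrium is reached. At every equilibrium $\sigma$, the mean rates form a feasible single-path allocation, and*

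$$opt_M-W(\sigma)\le TL.$$

*In particular, the loss is at most $2\theta L$ when $T=2\theta$.*

*Proof:* A move deletes user $i$ and inserts it on a shortest path. By Lemma 3 with $|I|=|J|=1$, it raises $\Psi$ by at least $\gamma^i>0$. No routing can therefore recur, and there are finitely many routings. If every user reviews after the last move, then $\gamma^i\le0$ for all $i$. Feasibility follows from Lemma 1, and the bound follows from (6). ■

**Remark 1.** If up to $j$ users may review simultaneously, the same proof works for $T\ge2j\theta$. Once the routes have settled, they may also be frozen and the noise switched off. This raises the utility from $W(\sigma)$ to $V(\sigma)$.

For logarithmic utilities we obtain more than a bound on the sum. Up to $TL$, every equilibrium satisfies the defining inequality of proportional fairness [12] against all multipath allocations.

**Corollary 1.** *Let $U^i=w^i\log x$ with $0<w^i\le\theta$. At every equilibrium, and for every feasible multipath allocation with total rates $\tilde x^i$,*

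$$\sum_iw^i\,\frac{\tilde x^i-\bar x^i}{\bar x^i}\le TL.$$

*For unit weights and $T=2$, the loss is at most $N\log(1+2L/N)$.*

*Proof:* At equilibrium, $w^i/\bar x^i\le\min_{a\in P^i}a\cdot\bar p$. Multiplying by $\tilde x^i$ and summing gives $\sum_iw^i\tilde x^i/\bar x^i\le c\cdot\bar p$. Since $b^i=w^i$, (5) gives $c\cdot\bar p=\sum_iw^i+TL$. The last claim follows from the concavity of the logarithm. ■

For unit weights, this bound on the *worst* equilibrium is within a factor of three of the bound in [5] on the *best* single-path routing.

### B. Number of reviews

Theorem 1 does not give a polynomial bound on the time to reach an exact equilibrium. Its utility guarantee, however, is approached after a logarithmic number of reviews per user. Let $\Delta=opt_M-V(\sigma_0)$ be the initial loss. On any routing, each user can be given the rate $\min_lc_l/N$. Hence $\Delta\le N\theta\log(N\|c\|_1/\min_lc_l)$.

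**Theorem 2.** *Under the assumptions of Theorem 1, let the reviewer at each step be chosen uniformly and independently. For all integers $t_0\ge N\log\max\{1,\Delta/(TL)\}$ and $R\ge1$,*

$$\frac1{RN}\sum_{t=t_0}^{t_0+RN-1}\mathbb E\big[opt_M-W(\sigma_t)\big]\le TL\Big(1+\frac{3+\log(1+N/L)}{R}\Big).$$

*Proof:* Let $G_t=opt_M-\Psi(\sigma_t)$ and $\ell_t=opt_M-W(\sigma_t)$. Lemmas 1 and 4 give $G_t\ge0$, $\ell_t\ge G_t-\eta_N$ and $G_0\le\Delta+\eta_N$. By Lemma 3 and (6),

$$\mathbb E[G_t-G_{t+1}\mid\sigma_t]\ \ge\ \frac1N\sum_i(\gamma^i)_+\ \ge\ \frac{\ell_t-TL}{N}.\tag{9}$$

It follows that

$$\mathbb EG_{t+1}-\eta_N-TL\le(1-1/N)(\mathbb EG_t-\eta_N-TL).$$

Thus $\mathbb EG_{t_0}\le\eta_N+TL+e^{-t_0/N}\Delta\le\eta_N+2TL$. Summing (9) over the next $RN$ steps gives $\sum_t(\mathbb E\ell_t-TL)\le N(\eta_N+2TL)$, which is the claim. ■

**Remark 2.** Exact measurements are not needed. Suppose that a user's estimated gain is within $\delta$ both of $\gamma^i$ and of the true gain $g^i(a\cdot\bar p)-s^i$ of the path $a$ that it selects. Let the user move only if the estimate exceeds $2\delta$. Each move then raises $\Psi$ by at least $\delta$, so there are at most $(\Delta+\eta_N)/\delta$ moves in any order of review. When every user has declined to move, (6) bounds the loss by $TL+3N\delta$.

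## V. Cost of Not Rerouting

We now let the population change. There are finitely many classes $k$, each with a path set $P^k$ and a utility $U^k$. Users of class $k$ arrive as a Poisson process of rate $\lambda_k$. They stay for i.i.d. holding times with finite positive mean, which do not depend on the rates they receive. The classes are independent.

In steady state, the numbers $n_k$ of users present are independent Poisson variables. Their means $\nu_k$ equal $\lambda_k$ times the mean holding time. For any real vector $m\ge0$, put

$$opt_M(m)=\inf_{p>0}\Big(c\cdot p+\sum_km_kh^k(p)\Big).\tag{10}$$

This function is concave in $m$. By (3), $opt_M(n)$ is the multipath optimum for the users currently present.

### A. Shortest-path routing on arrival

> **Algorithm 2** Routing with arrivals and departures
>
> 1. An arriving user takes a shortest path under the mean prices $\bar p$ that prevail just before its arrival. Ties are broken by a fixed rule.
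> 2. Each user present runs Algorithm 1 at the ticks of its own Poisson clock of rate $r\ge0$.

When $r=0$, no path is ever changed, and we say that the users are *pinned*.

**Theorem 3.** *Let the utilities be $\theta$-regular, and assume one of the following.*

*(a) All holding times are exponential with a common rate $\mu$, $r=0$, and $T\ge\theta$.*

*(b) The holding times have densities, their hazard rates lie in $[\mu-r,\mu]$ for some $\mu>0$, and $T\ge2\theta$.*

*Then, on every network and for all arrival rates, Algorithm 2 satisfies in steady state*

$$\mathbb E\big[opt_M(n)-W(\sigma)\big]\le TL.$$

*Proof:* The population is an $M/G/\infty$ queue. The system regenerates when it empties, with finite mean cycle length, so it has a stationary version. In that version, the ages of the class $k$ users form a Poisson process with intensity $\lambda_kS_k(u)\,du$, where $S_k$ is the survival function of the holding time.

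Let $\mu^i$ be the hazard rate of user $i$ at its current age. Let $\mathcal D$ be the drift of $\Psi$, that is, the sum over all possible transitions of the rate times the change in $\Psi$.

Let $N=\|n\|_1$. On any routing, the rates $\min_lc_l/(1+N)$ are feasible, and no feasible rate exceeds $\|c\|_1$. With Lemma 4, this gives $|\Psi(\sigma)|=O((1+N)^2)$. Similarly, $|opt_M(m)|=O((1+\|m\|_1)^2)$. The total transition rate is $O(1+N)$, and $N$ is Poisson. The jumps of $\Psi$ are therefore absolutely integrable, and stationarity gives

$$\mathbb E\,\mathcal D=0.\tag{11}$$

Apply Lemma 3 to each transition. Arrivals and departures need only $T\ge\theta$, and moves need $T\ge2\theta$. We obtain

$$\mathcal D\ \ge\ \sum_k\lambda_kh^k(\bar p)-\sum_i\mu^is^i+r\sum_i(\gamma^i)_+.$$

In both cases $0\le\mu-\mu^i\le r$, so $r(\gamma^i)_+\ge(\mu-\mu^i)(h^i(\bar p)-s^i)$. Define

$$m_k=\frac{\lambda_k}{\mu}+\sum_{i\text{ in class }k}\Big(1-\frac{\mu^i}{\mu}\Big).$$

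Then (5) and (10) give

$$\frac{\mathcal D}{\mu}\ \ge\ \sum_km_kh^k(\bar p)-\sum_is^i\ \ge\ opt_M(m)-W(\sigma)-TL.$$

By (11), $\mathbb EW(\sigma)\ge\mathbb E\,opt_M(m)-TL$.

It remains to compare $m$ with $n$. Keep each user $i$ independently with probability $1-\mu^i/\mu$. Then add to each class $k$ an independent Poisson number of users with mean $\lambda_k/\mu$. Call the resulting vector of counts $n'$. Its conditional mean given the state is $m$. The numbers kept in the different classes are independent Poisson variables with means

$$\int_0^\infty\lambda_kS_k(u)\Big(1-\frac{\mu_k(u)}{\mu}\Big)du=\nu_k-\frac{\lambda_k}{\mu},$$

where $\mu_k(\cdot)$ is the hazard rate of class $k$. So $n'$ has the same distribution as $n$. By concavity, $\mathbb E\,opt_M(m)\ge\mathbb E\,opt_M(n')=\mathbb E\,opt_M(n)$. ■

Part (b) includes heavy-tailed holding times with finite mean, such as Pareto and lognormal ones. It suffices to take $r$ equal to the largest hazard rate. The mean number of reviews per user then depends on neither the load nor the network.

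**Remark 3.** For $U=\log x$ and $T=1$, no artificial noise is needed. Let each user keep one packet circulating on its path, and let link $l$ be a FIFO queue with exponential service of rate $c_l$. In this closed network [4], a placement with $j_l$ packets at link $l$ has stationary weight $\prod_lj_l!\,c_l^{-j_l}$. Expanding the product below shows that the weights sum to

$$Z(\sigma)=\int\prod_i(a^i\cdot p)\prod_lc_le^{-c_lp_l}\,dp.$$

The integrand is proportional to (4). Hence $\bar x^i=Z(\sigma-i)/Z(\sigma)$ is the throughput of user $i$. Also, $\bar p_l$ is one plus the mean queue length, divided by $c_l$, which is the mean delay that a new user's packet would see.

Theorem 3(a) therefore applies to a network in which each new connection takes the path of least mean delay and keeps it. The expected sum of log-throughputs is within $L$ of the multipath optimum, at any load.

### B. Characterization of the cost of pinning

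A *pinning policy* gives each user a path on arrival and never changes it. It may randomize, and it may know the traffic statistics and the holding times of all users that have arrived. We require only that the traffic and decisions up to any time be independent of the later arrivals and their holding times. Rates are set optimally for the current routing, so the loss of the policy is $\mathbb E[opt_M(n)-V(\sigma)]$ in steady state.

Fix a utility $U$ and a holding-time distribution $H$, both common to all classes. For each network and choice of classes and arrival rates, take the infimum of the loss over pinning policies. Let $\mathcal C(U,H,L)$ be the supremum of this quantity over all instances with $L$ links.

**Theorem 4.** *Let $U$ be twice continuously differentiable, strictly increasing and strictly concave on $(0,\infty)$, with $U'(\infty)=0$. Let $\theta(U)=\sup_{x>0}(-x^2U''(x))\in(0,\infty]$. For every $H$ with finite positive mean and every $L\ge2$,*

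$$\frac{\lfloor L/2\rfloor}{80}\,\theta(U)\ \le\ \mathcal C(U,H,L)\ \le\ L\,\theta(U).$$

*Proof:* The lower bound is proved in Appendix B. For the upper bound, assume $\theta=\theta(U)<\infty$.

By duality, there are per-user path rates $x^k_a\ge0$, with totals $x^k=\sum_ax^k_a$, such that

$$\sum_{k,a}\nu_kx^k_a\,a\le c,\qquad \sum_k\nu_kU(x^k)=opt_M(\nu).$$

Send each class $k$ arrival independently to path $a$ with probability $\phi^k_a=x^k_a/x^k$. If $x^k=0$, use any fixed path. The numbers of users of each class on each path are then independent Poisson variables with means $\nu_k\phi^k_a$. Their distribution depends on $H$ only through its mean, so we may take $H$ to be exponential, with rate $\mu$.

Let $T=\theta$. Identity (11) holds for this policy as well. Lemma 3, (5), and the inequality $g(q)\ge U(x^k)-qx^k$ give

$$\frac{\mathcal D}{\mu}\ \ge\ \sum_{k,a}\nu_k\phi^k_a\,g(a\cdot\bar p)+c\cdot\bar p-W(\sigma)-\theta L\ \ge\ opt_M(\nu)-W(\sigma)-\theta L.$$

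Therefore $\mathbb EV(\sigma)\ge\mathbb EW(\sigma)\ge opt_M(\nu)-\theta L\ge\mathbb E\,opt_M(n)-\theta L$. ■

The policy in this proof needs the traffic statistics. For exponential holding times, Algorithm 2 meets the same bound without them. Its worst-case loss is thus optimal up to a universal factor for each such utility with $\theta(U)<\infty$.

**Remark 4.** The cost of not splitting and the cost of not rerouting are governed by different quantities. By [20, Theorem 4], some optimal multipath allocation gives its active users $j_i$ paths with $\sum_i(j_i-1)\le L$. Keeping only the largest path of each user loses at most

$$\sup_x\big(xU'(x)\big)\sum_i\log j_i\ \le\ L\sup_x\big(xU'(x)\big).$$

Now let $U'$ stay below $1/x$ while making ever steeper drops, so that $\theta(U)=\infty$. Then not splitting costs at most $L$, whereas pinning has unbounded cost already on two links.

## VI. Examples

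### A. The order $\theta L$ is necessary

Take $\lfloor L/3\rfloor$ users with utility $\theta\log x$, each with its own three parallel links of unit capacity. Every single-path routing loses $\lfloor L/3\rfloor\,\theta\log3$. So no algorithm, centralized or not, improves on the worst-case bound of Theorem 1 by more than a constant factor.

### B. The noise is necessary

Take one user with utility $\theta\log x$ and two parallel links of unit capacity. The price of the link in use has density proportional to $p^{\theta/T}e^{-p/T}$. Its mean is $\theta+T$, and the mean rate is $\bar x=1$. The idle link has mean price $T$.

Under Algorithm 1, the user therefore moves exactly when $\theta/T>1$. For every $T<\theta$, it oscillates forever. The temperature required in Theorem 1 cannot be lowered by more than a factor of two.

### C. Selfish moves and exact local search are not enough

Take the Braess network with unit-capacity links $su$, $ut$, $sv$, $vt$ and $uv$. An even number $N$ of users with utility $\log x$ send from $s$ to $t$. Suppose that all of them use the path $suvt$, so that each gets rate $1/N$ under noiseless congestion control.

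If one user changes its path, then $su$ or $vt$ still carries all $N$ users, and every optimal rate remains $1/N$. This routing is thus a Nash equilibrium for the users' own rates. It is also a local maximum of $V$ under single moves.

Placing half of the users on $sut$ and half on $svt$ gives each user $2/N$, which is the multipath optimum. So the routing above loses $N\log2$, although $opt_S=opt_M$. With $T=2$, every equilibrium of Algorithm 1 on this network loses at most $10$, for all $N$.

## VII. Conclusion

For $\theta$-regular utilities, with source routing and separated time scales, shortest-path routing on mean noisy prices attains the order of the cost of not splitting. With a local test and one move at a time, it always converges, and every equilibrium is within $2\theta L$ of the multipath optimum. With Poisson arrivals and a common exponential holding time, it loses at most $\theta L$ in expectation without ever changing a path. No pinning policy does better in the worst case by more than a constant factor.

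We have not shown that Algorithm 2 with $r=0$ keeps a load-independent loss for general holding times. File transfers whose durations depend on their rates, destination-based forwarding, and route changes on the time scale of congestion control also remain open.

## Appendix

### A. Proof of Lemma 4

*Proof:* Each $g^i$ is nonincreasing. So for $p_0>0$ and $u\ge0$, we have $F_\sigma(p_0+u)\le F_\sigma(p_0)+c\cdot u$. Restricting the integral that defines $\Psi$ to $p\ge p_0$ gives $\Psi(\sigma)\le F_\sigma(p_0)$. The upper bound now follows from (3).

The lower bound is trivial for $N=0$. Otherwise, let $x^i$ be optimal rates for $\sigma$, and let $\kappa=N/(N+L)$. Since $xU'(x)\le\theta$, we have $U^i(\kappa x^i)\ge U^i(x^i)+\theta\log\kappa$. Hence

$$F_\sigma(p)\ \ge\ c\cdot p+\sum_i\big(U^i(\kappa x^i)-\kappa x^ia^i\cdot p\big)\ \ge\ V(\sigma)+N\theta\log\kappa+(1-\kappa)\,c\cdot p.$$

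Integration gives

$$\Psi(\sigma)\ge V(\sigma)-N\theta\log(1+L/N)-TL\log(1+N/L).$$

Finally, $N\theta\log(1+L/N)\le\theta L\le TL$. ■

### B. Proof of the lower bound in Theorem 4

*Proof:* Fix $x_0$ with $\theta_0=-x_0^2U''(x_0)>0$, and let $K\to\infty$. The network consists of $\lfloor L/2\rfloor$ disjoint pairs of parallel links, with one unused link if $L$ is odd. Every link has capacity $Kx_0$.

Each pair serves three classes. Class 1 can use only the first link, and class 2 only the second. Each has mean population $K$. The third class is *flexible*: it can use either link, and its mean population is $2\sqrt{2K}$.

The loss is the sum of the losses on the pairs. It suffices to show that, for any sequence of policies, the expected loss on one pair has limit inferior at least $\theta_0/80$. The theorem then follows by taking the supremum over $x_0$.

*Utility as a function of the imbalance.* A link with $j$ users yields the utility $v(j)=jU(Kx_0/j)$, with $v(0)=0$. This function is concave, and $v''(j)=x^2U''(x)/j$ at $x=Kx_0/j$. If the pair has $N$ users and the two link populations differ by $d$, its utility is

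$$w(d)=v\Big(\frac{N+d}2\Big)+v\Big(\frac{N-d}2\Big).$$

The function $w$ is even and concave. By Taylor's theorem, uniformly when $N-2K$ and $d$ are $O(\sqrt K)$,

$$w(0)-w(d)=\frac{\theta_0d^2}{4K}+o(1).\tag{12}$$

*Old and young users.* Observe the system at time $0$. The age of a user present has a density. We can therefore choose $\tau$ so that the age is below $\tau$ with probability $1/4$. Call such users *young*, and the others *old*.

Let $X=X_y+X_o$ be the number of class 1 users minus the number of class 2 users, split into its young and old parts. Let $M$ be the number of flexible users, and $M_y$ the number of young ones. Let $Y$ be the number of old flexible users on the first link minus the number on the second. Then $|Y|\le M$. The old users were routed by time $-\tau$, so $X_y$ is independent of $(X_o,Y)$.

The imbalance under the policy is at least

$$d_1=(|X+Y|-M_y)_+.$$

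With hindsight, the flexible users can be placed so that the imbalance is at most

$$d_2=(|X|-M)_++1.$$

The loss on the pair is always nonnegative. It is at least $w(d_2)-w(d_1)$ whenever $d_2\le N$, which holds with probability tending to one.

*The limit.* Let $G$ be a standard normal variable. In distribution,

$$X_y/\sqrt K\to G/\sqrt2,\qquad X/\sqrt K\to\sqrt2\,G.$$

In probability, $M/\sqrt K\to2\sqrt2$ and $M_y/\sqrt K\to1/\sqrt2$. The variables $(N-2K)/\sqrt K$ and $Y/\sqrt K$ are tight. So every subsequence has a further subsequence along which all these variables converge jointly. Along it, $(X+Y)/\sqrt K$ converges to $G/\sqrt2+A$ for some $A$ independent of $G$.

By (12) and Fatou's lemma, the limit inferior of the expected loss along this subsequence is at least

$$\frac{\theta_0}{4}\Big[\mathbb E\big(|G/\sqrt2+A|-1/\sqrt2\big)_+^2-\mathbb E\big(\sqrt2\,|G|-2\sqrt2\big)_+^2\Big].$$

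For a fixed value of $A$, the first expectation is an even convex function of that value. It is therefore smallest at $A=0$. Let $\varphi$ be the standard normal density, and put

$$J(t)=\mathbb E(|G|-t)_+^2=2\big[(1+t^2)\Pr(G>t)-t\varphi(t)\big].$$

Then $J(1)>0.150$ and $J(2)<0.012$. The bound is thus at least

$$\frac{\theta_0}{4}\Big(\frac{J(1)}2-2J(2)\Big)>\frac{\theta_0}{80}.\qquad■$$
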